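# An Exact Stability Threshold for Coordinate-Descent Diffusion Learning by Networked Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines when a diffusion network remains stable if every agent updates only some coordinates and selects them by its own rule. Wang, Zhang, Ying and Sayed derived the mean-square performance for independent selections, with one probability per agent and a minimizer shared by all agents. Here the selection frequencies may depend on both the agent and the coordinate, the selections may be correlated or cyclic, and the minimizers may differ. We show that the network is stable at small step-sizes for all risks of condition number $\kappa$ if, and only if, $\gamma(\kappa-1)<\kappa+1$, where $\gamma\ge1$ is an explicit measure of imbalance among the frequencies. Below this threshold we find the exact worst-case convergence rate. When the minimizer is shared or the selections are independent over time, we also find the steady-state error. The earlier setting has $\gamma=1$, and there the remainder in the rate formula improves from $O(\mu^{1+1/N})$ to the optimal $O(\mu^2)$. Finally, when each agent can access only a fixed set of gradient entries, we compute the exact minimax error over all algorithms and show that diffusion attains it.

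## I. Introduction and Related Work

Consider $N$ agents linked by a strongly-connected graph. Agent $k$ holds a twice-differentiable risk $J_k:\mathbb R^M\to\mathbb R$ with

$$\nu I\le\nabla^2J_k(w)\le\delta I,\qquad 0<\nu<\delta. \tag{1}$$

We write

$$\kappa=\frac\delta\nu,\qquad c=\frac{\delta+\nu}2,\qquad \theta=\frac{\kappa-1}{\kappa+1}. \tag{2}$$

From deterministic vectors $w_{k,0}$, the agents run the coordinate-descent diffusion strategy of [1]:

$$\begin{aligned}
\phi_{k,i-1}&=\textstyle\sum_\ell a_{1,\ell k}\,w_{\ell,i-1}\\
\psi_{k,i}&=\phi_{k,i-1}-\mu\tau_k\,\Gamma_{k,i}\,\widehat{\nabla J}_k(\phi_{k,i-1})\\
w_{k,i}&=\textstyle\sum_\ell a_{2,\ell k}\,\psi_{\ell,i}.
\end{aligned} \tag{3}$$

The matrices $A_1=[a_{1,\ell k}]$ and $A_2=[a_{2,\ell k}]$ are left-stochastic, and $P=A_1A_2$ is primitive. The largest step-size is $\mu$, and the ratios $\tau_k\in[0,1]$ are fixed. The vector $\widehat{\nabla J}_k$ is a stochastic gradient. The *mask* $\Gamma_{k,i}=\mathrm{diag}\{r_{k,i}\}$, with $r_{k,i}\in[0,1]^M$, determines which of its entries are used. Binary masks describe coordinate selection, and fractional entries allow coordinate-wise step-sizes.

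Wang, Zhang, Ying and Sayed [1] assume that the risks share a minimizer, and that all mask entries are independent Bernoulli variables whose mean depends only on the agent. They prove stability for every $\kappa$. Their main result, [1, Theorem 2], gives the mean-square deviation (MSD), the excess risk (ER), and the convergence rate up to a remainder $O(\mu^{1+1/N})$.

That model excludes agents that favor different coordinates. For such agents the averaged update is in general no longer a gradient, and convexity does not guarantee stability. We obtain three results for this general case.

1. The frequencies define a number $\gamma\ge1$, given in (10). The stability conclusion of [1] holds for all risks satisfying (1) if, and only if,
$$\theta\gamma<1. \tag{4}$$
We also determine the worst-case rate of the nonlinear recursion (Theorem 1).
2. Under (4), the performance formulas of [1] extend to general masks, with weaker smoothness conditions. In the setting of [1], the remainder in the rate is $O(\mu^2)$ (Theorem 2).
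3. If agent $k$ can evaluate only the entries in a set $\mathcal C_k$, the smallest possible $\gamma^2$ is the fractional covering number of these sets. When even this value violates (4), no algorithm can locate the common minimizer for all risks (Theorem 3).

### A. Relation to Block-Coordinate Descent Methods

Nonuniform and arbitrary sampling are well understood for a single risk [2], [3], where they act on average as a positive diagonal preconditioner. With several risks, each gradient receives a different preconditioner. Distributed methods commonly remove this mismatch by sampling uniformly [4], by rescaling with known probabilities [5], or by exchanging auxiliary tracking variables [6]. Condition (4) says exactly how much mismatch recursion (3) tolerates without such measures.

It is known that biased sparsification can fail. Beznosikov *et al.* [7] give a divergent example for distributed gradient descent with greedy selection. Shulgin and Richtárik [8] analyze subnetwork training on quadratics under a matrix positivity hypothesis, and observe that this hypothesis can be violated. We are not aware of an earlier necessary and sufficient condition in terms of the frequencies and $\kappa$.

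### B. Relation to Partial Updating Schemes

Asynchronous diffusion [9] and diffusion with partial participation [10] switch whole agents on and off. Masks of that kind have $\gamma=1$. The same holds for the sequential and periodic rules of [11], when applied at each agent. Cheng, Cheng and Duchi [12] study linear regression by agents that observe different subsets of the features. Theorem 3 concerns a different observation model, in which entries of the gradient of an arbitrary risk satisfying (1) are unavailable.

### C. Relation to Steady-State Analyses

First-order covariance formulas for full-gradient networks appear in [13], [14], and more recently in the Markov-chain analysis of [15]. Chen and Sayed [14] allow non-gradient updates and obtain a Lyapunov equation for the steady-state error, *assuming* that the aggregate update is strongly monotone. The form of equation (16) below is therefore classical. Our contribution is to decide exactly when the masked update is guaranteed to be monotone in a suitable metric, and to carry the analysis through for dependent masks.

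The proofs use the centroid and disagreement decomposition of [13], [14], averaging over time windows [16], and an indefinite Lyapunov function in the manner of Chetaev. Rescaling a non-gradient field to make it monotone goes back to Rosen [17].

*Notation:* The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_S^2=x^{\mathsf T}Sx$, and $\mathbf 1$ is the all-ones vector. The Kronecker and entrywise products are $\otimes$ and $\circ$. The $m$-th diagonal entry of a diagonal matrix $W$ is $W(m)$.

## II. Data Model and Assumptions

Let $\mathcal F_i$ contain all masks, gradients and iterates up to time $i$, and write $\mathbb E_i=\mathbb E[\,\cdot\,|\mathcal F_i]$. Let $\mathcal G_i$ be generated by $\mathcal F_{i-1}$ and the masks at time $i$. The deterministic quantities in the following assumptions do not depend on $\mu$.

**Assumption 1 (Conditions on the masks).** There are matrices $\Pi_k=\mathrm{diag}\{\pi_k(1),\dots,\pi_k(M)\}$ and numbers $\epsilon_T\in[0,1]$, with $\epsilon_T\to0$, such that almost surely, for all $i,k,T$,

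$$\Big\|\frac1T\sum_{j=i+1}^{i+T}\mathbb E_i\Gamma_{k,j}-\Pi_k\Big\|\le\epsilon_T. \tag{5}$$

We call the masks *white* if the tuple $(\Gamma_{1,i},\dots,\Gamma_{N,i})$ is independent of $\mathcal F_{i-1}$ and has a fixed law. In that case we take $\epsilon_T=0$. White masks may be correlated across agents and coordinates. Periodic rules, random reshuffling, and masks driven by an exogenous irreducible finite Markov chain satisfy (5) with $\epsilon_T=O(1/T)$.

Let $s_{k,i}=\widehat{\nabla J}_k(\phi_{k,i-1})-\nabla J_k(\phi_{k,i-1})$ be the gradient noise.

**Assumption 2 (Conditions on gradient noise).** For some $\beta,\sigma\ge0$, all $k$, and all $\ell\ne k$,

$$\begin{gathered}
\mathbb E[s_{k,i}|\mathcal G_i]=0,\qquad \mathbb E[s_{k,i}s_{\ell,i}^{\mathsf T}|\mathcal G_i]=0,\\
\mathbb E[\|s_{k,i}\|^4|\mathcal G_i]\le\beta^4\|\phi_{k,i-1}\|^4+\sigma^4.
\end{gathered} \tag{6}$$

Thus a mask may depend on past iterates. Rules that inspect the current noisy gradient are in general not covered.

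The last assumption is needed only for Theorem 2. It refers to the limit point $w^\star$ defined in Lemma 1, which is the common minimizer whenever one exists.

**Assumption 3 (Second-order limits).** There are matrices $\Omega_k$ and numbers $\epsilon'_T\to0$ such that, for all $i,k,T$,

$$\Big\|\frac1T\sum_{j=i+1}^{i+T}\mathbb E\,r_{k,j}r_{k,j}^{\mathsf T}-\Omega_k\Big\|\le\epsilon'_T. \tag{7}$$

There are also matrices $G_k$ and random variables $\eta_i\ge0$, with $\mathbb E\eta_i\to0$, having the following property. For each $\varepsilon>0$ there is a neighborhood of $w^\star$ such that, whenever $\phi_{k,i-1}$ lies in it,

$$\big\|\mathbb E[s_{k,i}s_{k,i}^{\mathsf T}|\mathcal G_i]-G_k\big\|\le\eta_i+\varepsilon. \tag{8}$$

The model of [1] satisfies all three assumptions. We do not need its Lipschitz condition on the Hessians or its Hölder condition on the noise covariances.

## III. Main Results: Stability and Performance

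Let $p$ be the Perron vector, with $Pp=p$ and $\mathbf 1^{\mathsf T}p=1$. Define

$$q_k=\tau_k(A_2p)_k,\qquad D_k=q_k\Pi_k,\qquad D=\sum_kD_k,\qquad W_k=D^{-1}D_k. \tag{9}$$

We assume $D>0$, which means that the network as a whole updates every coordinate with positive frequency. The entry $W_k(m)$ is the share of agent $k$ in the updates of coordinate $m$. The *imbalance* is

$$\gamma=\max_{\|x\|=1}\ \sum_{k=1}^N\|W_kx\|. \tag{10}$$

Since $\sum_kW_k=I$, we have $\gamma\ge1$. In the variables $x_m^2$, problem (10) maximizes a concave function over the simplex, so $\gamma$ is easy to compute. The number $2\ln\gamma$ is the order-two capacity, in the sense of Sibson [18], of the channel that sends $m$ to $k$ with probability $W_k(m)$.

For $\lambda<c\min_mD(m)$, let

$$\varphi(\lambda)=c\theta\max_{\|x\|=1}\sum_k\big\|D_k(cD-\lambda I)^{-1}x\big\|. \tag{11}$$

This function is continuous and increases strictly from $0$ to $\infty$. Let $\lambda_\star$ be the solution of $\varphi(\lambda_\star)=1$, and put $S=(cD-\lambda_\star I)^{-1}>0$. Because $\varphi(0)=\theta\gamma$, the number $\lambda_\star$ has the sign of $1-\theta\gamma$. If $D=d_oI$, then $\lambda_\star=cd_o(1-\theta\gamma)$.

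**Lemma 1 (Averaged dynamics).** Let $\Phi(w)=\sum_kD_k\nabla J_k(w)$.

(a) For all risks satisfying (1) and all $w,w'$,
$$(w-w')^{\mathsf T}S\big(\Phi(w)-\Phi(w')\big)\ge\lambda_\star\|w-w'\|_S^2. \tag{12}$$

(b) There are symmetric matrices $H_k^\star$ with spectra in $[\nu,\delta]$, and a unit vector $v$, such that $\sum_kD_kH_k^\star v=\lambda_\star v$.

(c) If $\theta\gamma<1$, then $\Phi$ has a unique zero $w^\star$, and every $w$ satisfies
$$\|w-w^\star\|\le\frac{\gamma}{c(1-\theta\gamma)}\max_k\|\nabla J_k(w)\|. \tag{13}$$

*Proof:* See Appendix A. $\square$

Set $\widetilde w_{k,i}=w^\star-w_{k,i}$ and $\widetilde w_i=\mathrm{col}\{\widetilde w_{k,i}\}$. We also write

$$b_k=\nabla J_k(w^\star),\qquad b=\max_k\|b_k\|,\qquad\bar\sigma=\sigma+\beta\|w^\star\|+b.$$

The case of a common minimizer is $b=0$.

**Theorem 1 (Network stability).** Let Assumptions 1 and 2 hold.

(a) Suppose $\theta\gamma<1$ and $0<\lambda<\lambda_\star$. There are constants $C,T_o,h_o>0$, the same for all risks satisfying (1), such that for all integers $T\ge T_o$, all $\mu\le h_o/T$ and all $i$,
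$$\big(\mathbb E\|\widetilde w_i\|^4\big)^{1/2}\le C\Big(e^{-2\lambda\mu i}\|\widetilde w_0\|^2+\mu T\bar\sigma^2+\epsilon_Tb^2\Big). \tag{14}$$

For the remaining statements, take $J_k(w)=\frac12w^{\mathsf T}H_k^\star w$ and $w_{k,0}=v$. Errors are measured from the common minimizer $w^\star=0$.

(b) If $\sigma=0$ and $\lambda>\lambda_\star$, then $\limsup_ie^{2\lambda\mu i}\,\mathbb E\|\widetilde w_i\|^2=\infty$ for all small $\mu$.

(c) If $\theta\gamma>1$, then $\limsup_i\frac1i\ln\mathbb E\|\widetilde w_i\|^2>0$ for all small $\mu$.

(d) If $\theta\gamma=1$ and the noises are independent standard Gaussian vectors, then $\mu^{-1}\limsup_i\mathbb E\|\widetilde w_i\|^2\to\infty$ as $\mu\to0$.

*Proof:* See Appendix B. $\square$

If $b=0$ or the masks are white, the choice $T=T_o$ gives steady-state second and fourth moments $O(\mu)$ and $O(\mu^2)$. This is the conclusion of [1, Theorem 1], and parts (c) and (d) show that it fails for some risks as soon as (4) fails. For general masks and $b>0$, the choice $T=\lceil\mu^{-1/2}\rceil$ shows that the steady-state error still vanishes with $\mu$. Part (b) shows that $\lambda_\star$ cannot be replaced by a larger number. The threshold is exact for the class (1), although particular risks may remain stable beyond it.

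As in [1], [13], the performance measures are first-order quantities:

$$\mathrm{MSD}_k=\mu\lim_{\mu\to0}\limsup_{i\to\infty}\frac{\mathbb E\|\widetilde w_{k,i}\|^2}{\mu},\qquad
\mathrm{ER}_k=\mu\lim_{\mu\to0}\limsup_{i\to\infty}\frac{\mathbb E\bar J(w_{k,i})-\bar J(w^\star)}{\mu},$$

where $\bar J=\sum_kq_kJ_k/\sum_kq_k$. Let $H_k=\nabla^2J_k(w^\star)$, $\bar H=\nabla^2\bar J(w^\star)$ and $\mathcal A_j=A_j\otimes I_M$. For white masks, the convergence rate in the sense of [1] is the spectral radius $\alpha=\rho(\mathbb E[\mathcal B_i\otimes\mathcal B_i])$ of the linearized model, where

$$\mathcal B_i=\mathcal A_2^{\mathsf T}\big(I-\mu\,\mathrm{diag}\{\tau_k\Gamma_{k,i}H_k\}\big)\mathcal A_1^{\mathsf T}.$$

Finally, define

$$B=\sum_kD_kH_k,\qquad R=\sum_kq_k^2\,\Omega_k\circ G_k+\mathrm{Cov}\Big(\sum_kq_k\Gamma_{k,1}b_k\Big). \tag{15}$$

The matrix $B$ need not be symmetric.

**Theorem 2 (MSD and ER performance).** Let Assumptions 1–3 and condition (4) hold. Suppose that $b=0$ or that the masks are white. Then the equation

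$$B\Sigma+\Sigma B^{\mathsf T}=R \tag{16}$$

has a unique solution, and for every agent $k$,

$$\lim_{\mu\to0}\limsup_{i\to\infty}\big\|\mu^{-1}\mathbb E\,\widetilde w_{k,i}\widetilde w_{k,i}^{\mathsf T}-\Sigma\big\|=0. \tag{17}$$

Moreover,

$$\mathrm{MSD}_k=\mu\,\mathrm{Tr}(\Sigma),\qquad\text{and, when } b=0,\qquad\mathrm{ER}_k=\frac\mu2\mathrm{Tr}(\bar H\Sigma), \tag{18}$$

and

$$\frac{\mu\,\mathrm{Tr}(D^{-1}R)}{2c(1+\theta\gamma)}\le\mathrm{MSD}_k\le\frac{\mu\,\mathrm{Tr}(D^{-1}R)}{2c(1-\theta\gamma)}. \tag{19}$$

If the masks are white and the largest Jordan block of $B$ has size $d$, then

$$\alpha=1-2\mu\min_m\mathrm{Re}\,\lambda_m(B)+O\big(\mu^{1+1/(2d-1)}\big). \tag{20}$$

*Proof:* See Appendix C. $\square$

It is natural to ask whether another algorithm could avoid the threshold. If all frequencies are known and positive, coordinate-wise step-sizes can restore $\gamma=1$. This remedy may be unavailable when some entries are never observed.

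Suppose that agent $k$ can evaluate only the gradient entries in a nonempty set $\mathcal C_k$, and that these sets cover $\{1,\dots,M\}$. Let $\Lambda_k$ be the diagonal projector onto $\mathcal C_k$. The fractional covering number of the sets is

$$\chi=\min\Big\{\sum_kz_k:\ z_k\ge0,\ \sum_{k:\,m\in\mathcal C_k}z_k\ge1\text{ for all }m\Big\}. \tag{21}$$

Fix $b_o\ge0$. An *instance* consists of risks satisfying (1) and a target $w^o$ with $\|\nabla J_k(w^o)\|\le b_o$ for all $k$. For $b_o=0$ the target is the common minimizer, while $b_o>0$ allows each agent a systematic error. An *estimator* is any rule, possibly randomized, that maps the $N$ functions $w\mapsto\Lambda_k\nabla J_k(w)$ to a vector $\widehat w$. It may be centralized and may use unlimited noise-free queries.

**Theorem 3 (Optimality among all algorithms).** It holds that

$$\inf_{\text{estimators}}\ \sup_{\text{instances}}\big(\mathbb E\|\widehat w-w^o\|^2\big)^{1/2}=
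\begin{cases}\dfrac{\sqrt\chi\;b_o}{c\,(1-\theta\sqrt\chi)},&\theta\sqrt\chi<1,\\[2mm]
\infty,&\theta\sqrt\chi\ge1.\end{cases} \tag{22}$$

The second case includes $b_o=0$. All masks supported on the sets $\mathcal C_k$ have $\gamma\ge\sqrt\chi$. Equality holds when $D_k=d_oz_k\Lambda_k$, where $z$ solves (21) and $d_o>0$. With this choice, under Assumptions 1 and 2, the quantity

$$\limsup_{\mu\to0}\limsup_{i\to\infty}\big(\mathbb E\|w_{k,i}-w^o\|^2\big)^{1/2}$$

is at most the value (22), for every instance and every agent.

*Proof:* See Appendix D. $\square$

The optimal choice is easy to realize when $A_2p$ has positive entries, as it does if $A_1=I$ or $A_2=I$. Agent $k$ cycles through $\mathcal C_k$, one entry per iteration, with $\tau_k$ proportional to $z_k|\mathcal C_k|/(A_2p)_k$.

## IV. Implications and Useful Cases

### A. Proportional Frequencies

**Corollary 1 (Stability for every condition number).** Condition (4) holds for all $\kappa$ if, and only if, the $N\times M$ matrix $[q_k\pi_k(m)]$ has rank one. In that case the remainder in (20) is $O(\mu^2)$.

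*Proof:* See Appendix E. $\square$

In [1], each $\Pi_k$ is a multiple of $I$ and $b=0$. The matrix $B$ is then symmetric, and (18) becomes

$$\mathrm{MSD}_k=\frac\mu2\mathrm{Tr}(B^{-1}R),\qquad\mathrm{ER}_k=\frac\mu2\mathrm{Tr}(XR),\quad\text{where } XB+BX=\bar H.$$

These are the formulas of [1, Theorem 2], whose weights are our $\mu q_k$. The order $O(\mu^2)$ of the new remainder cannot be improved: for $M=N=1$ and a binary mask of mean $\pi$, we have $\alpha=1-2\mu\pi H_1+\mu^2\pi H_1^2$.

### B. Nonproportional Frequencies

**Corollary 2 (Universal thresholds).**

(a) Let $n=\min(M,N)\ge2$. Then $\gamma\le\sqrt n$, and this value is attained. Hence (4) holds for all frequencies if, and only if, $\kappa<(\sqrt n+1)/(\sqrt n-1)$.

(b) Suppose $\pi_k(m)\le L\,\pi_k(m')$ for all $k,m,m'$. Then (4) holds, for all $M$ and $N$, provided that
$$(\sqrt\kappa-1)(\sqrt L-1)<2. \tag{23}$$
If $L$ is rational and (23) fails, then (4) fails for some such network.

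*Proof:* See Appendix E. $\square$

For example, when $\kappa=100$, frequencies that differ by a factor of $1.5$ can already cause divergence.

### C. Uniform Hessians

Suppose $H_k\equiv H$, $b=0$, and the masks are binary. Then $B=DH$. Multiplying (16) by $D^{-1}$ and taking traces gives

$$\mathrm{ER}_k=\frac\mu4\sum_{m=1}^M\frac{\sum_\ell q_\ell^2\,\pi_\ell(m)\,G_\ell(m,m)}{\sum_\ell q_\ell\,\pi_\ell(m)}. \tag{24}$$

This formula shows why nonproportional frequencies are useful. Let $M=N\ge2$ and $J_k(w)=\frac12\|w\|^2$. Let $G_k$ be diagonal, with $\varepsilon$ in position $k$ and ones elsewhere. Compare designs of equal speed, meaning that $\mu D=\mu_oI$ for a common $\mu_o$.

If each $\Pi_k$ is a multiple of $I$, then (24) and the Cauchy–Schwarz inequality give $\mathrm{ER}_k\ge\mu_o(N-1)/(4N)$. If agent $k$ always updates coordinate $k$ alone, then $\mathrm{ER}_k=\mu_oN\varepsilon/4$. The gain is unbounded as $\varepsilon\to0$.

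## V. A Two-Agent Example

The transition can be computed in closed form. Let $M=N=2$ and $q_1=q_2=\frac12$. Each agent updates one coordinate per iteration, with

$$\Pi_1=\mathrm{diag}\{\tfrac78,\tfrac18\},\qquad\Pi_2=\mathrm{diag}\{\tfrac18,\tfrac78\}.$$

The maximum in (10) is attained at $x=\mathbf 1/\sqrt2$ and equals $5/4$. The critical condition number is therefore $\kappa=9$. Take $J_k(w)=\frac12w^{\mathsf T}H_kw$ with

$$H_1=I-\frac\theta5\begin{bmatrix}3&4\\4&-3\end{bmatrix},\qquad H_2=I-\frac\theta5\begin{bmatrix}-3&4\\4&3\end{bmatrix}.$$

Both matrices have eigenvalues $1\pm\theta$. The matrix $B$ is symmetric, with eigenvalues $\frac12(1-\frac54\theta)$ and $\frac12(1+\frac7{20}\theta)$. For $G_k=I$ we have $\Omega_k=\Pi_k$ and $R=I/4$. Hence, for $\kappa<9$,

$$\mathrm{MSD}_k=\frac\mu4\left(\frac1{1-5\theta/4}+\frac1{1+7\theta/20}\right),$$

whether the coordinates are drawn independently or visited periodically. The MSD becomes unbounded as $\kappa\uparrow9$, at the order given by the upper bound in (19). For $\kappa>9$, the network started at $\mathbf 1/\sqrt2$ diverges for every small step-size, although both risks are strongly convex and minimized at the origin.

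## Appendix A: Proof of Lemma 1

We use two elementary facts. First, (1) says that $\|\nabla^2J_k-cI\|\le c\theta$, so that

$$\|\nabla J_k(w)-\nabla J_k(w')-c(w-w')\|\le c\theta\|w-w'\|. \tag{A.1}$$

Second, if $\|v\|=1$ and $\|u\|\le1$, there is a symmetric matrix $H$ with

$$\nu I\le H\le\delta I,\qquad Hv=c(v-\theta u). \tag{A.2}$$

Indeed, take $H=c(I-\theta\|u\|E)$, where $E$ is a Householder reflection, or the identity, mapping $v$ to $u/\|u\|$. For $u=0$, take $H=cI$.

(a) Put $x=w-w'$ and $e_k=\nabla J_k(w)-\nabla J_k(w')-cx$. Then

$$\Phi(w)-\Phi(w')-\lambda_\star x=S^{-1}x+\sum_kD_ke_k.$$

Multiply on the left by $x^{\mathsf T}S$. By (A.1) and (11), the result is at least

$$\|x\|^2-c\theta\|x\|\sum_k\|D_kSx\|\ge\big(1-\varphi(\lambda_\star)\big)\|x\|^2=0.$$

(b) Let $v$ attain the maximum in (11) at $\lambda_\star$. Choose unit vectors $u_k$ with $u_k^{\mathsf T}D_kSv=\|D_kSv\|$, and set $v'=c\theta\sum_kSD_ku_k$. Every unit vector $x$ satisfies $x^{\mathsf T}v'\le\varphi(\lambda_\star)=1$, with equality at $x=v$. Hence $v'=v$. Take $H_k^\star$ from (A.2) with $u=u_k$. Then

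$$\sum_kD_kH_k^\star v=cDv-S^{-1}v'=\lambda_\star v.$$

(c) Taking inner products with unit vectors and using (10), we find, for arbitrary vectors $u_k$,

$$\Big\|\sum_kW_ku_k\Big\|\le\gamma\max_k\|u_k\|. \tag{A.3}$$

By (A.1) and (A.3), the map

$$\Psi(w)=w-(cD)^{-1}\Phi(w)=\sum_kW_k\big(w-c^{-1}\nabla J_k(w)\big)$$

is a contraction with factor $\theta\gamma$. Its fixed point $w^\star$ is the unique zero of $\Phi$, and $\|w-w^\star\|\le\|w-\Psi(w)\|/(1-\theta\gamma)$. Another use of (A.3) gives (13). $\square$

## Appendix B: Proof of Theorem 1

### 1) Network error dynamics

In this subsection $w^\star$ is any zero of $\Phi$, and (4) is not assumed. The letter $C$ denotes constants that do not depend on $i$, $T$, $\mu$, $\sigma$, or the particular risks. Put

$$f_k(x)=b_k-\nabla J_k(w^\star-x),\qquad F(x)=\sum_kD_kf_k(x).$$

Each $f_k$ is $\delta$-Lipschitz and vanishes at $0$, and $\sum_kD_kb_k=0$. With $\widetilde\phi_{k,i}=w^\star-\phi_{k,i}$, recursion (3) reads

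$$\begin{aligned}
\widetilde w_i&=(P^{\mathsf T}\otimes I)\widetilde w_{i-1}+\mu g_i,\\
g_i&=\mathcal A_2^{\mathsf T}\,\mathrm{col}\big\{\tau_k\Gamma_{k,i}\big(b_k+s_{k,i}-f_k(\widetilde\phi_{k,i-1})\big)\big\}.
\end{aligned} \tag{B.1}$$

Define the centroid $x_i=(p^{\mathsf T}\otimes I)\widetilde w_i$ and the disagreement $y_i=\widetilde w_i-\mathbf 1\otimes x_i$. They satisfy

$$\begin{aligned}
x_i&=x_{i-1}+\mu\sum_kq_k\Gamma_{k,i}\big(b_k+s_{k,i}-f_k(\widetilde\phi_{k,i-1})\big),\\
y_i&=Qy_{i-1}+\mu\big((I-\mathbf 1p^{\mathsf T})\otimes I\big)g_i,
\end{aligned} \tag{B.2}$$

where $Q=(P^{\mathsf T}-\mathbf 1p^{\mathsf T})\otimes I$. Primitivity gives $\|Q^j\|\le C\varrho^j$ for some $\varrho\in(0,1)$. Also, $\mathrm{col}\{\widetilde\phi_{k,i}\}=\mathbf 1\otimes x_i+\mathcal A_1^{\mathsf T}y_i$.

Fix a time $i$ and a window length $T$. Sums over $j$ run from $i+1$ to $i+T$. Write $|Z|_i=(\mathbb E_i\|Z\|^4)^{1/4}$, and set

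$$h=\mu T,\qquad\zeta=\epsilon_T+\frac1T+h,\qquad\xi=h\bar\sigma^2+\epsilon_Tb^2,$$

$$a=\|\widetilde w_i\|,\qquad\Delta=x_{i+T}-x_i,\qquad\Delta_o=\mu\sum_{j,k}q_k\Gamma_{k,j}(b_k+s_{k,j}).$$

**Lemma 2 (Dynamics over one window).** There is a constant $h_1\in(0,1]$ such that, for $h\le h_1$,

$$\max_{i\le j\le i+T}|\widetilde w_j|_i\le C(a+h\bar\sigma), \tag{B.3}$$

$$|\Delta|_i+|y_{i+T}-Q^Ty_i|_i\le Ch(a+\bar\sigma), \tag{B.4}$$

$$|\Delta-\Delta_o|_i\le Ch(a+h\bar\sigma), \tag{B.5}$$

$$\|\mathbb E_i\Delta+hF(x_i)\|\le Ch(\zeta a+h\bar\sigma+\epsilon_Tb). \tag{B.6}$$

In (B.4), $Q^T$ is the $T$-th power of $Q$.

*Proof:* By (6), $|g_j|_i\le C(|\widetilde w_{j-1}|_i+\bar\sigma)$ for $j>i$. In particular, the maximum $a'$ in (B.3) is finite. The powers of $P$ are bounded, so iterating (B.1) gives $a'\le Ca+Ch(a'+\bar\sigma)$. This proves (B.3) once $Ch\le\frac12$.

It follows that $\mu\sum_j|g_j|_i\le Ch(a+\bar\sigma)$. By (B.2), throughout the window,

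$$|x_j-x_i|_i+|y_j-Q^{j-i}y_i|_i\le Ch(a+\bar\sigma), \tag{B.7}$$

which contains (B.4). Next,

$$\Delta-\Delta_o=-\mu\sum_{j,k}q_k\Gamma_{k,j}f_k(\widetilde\phi_{k,j-1}), \tag{B.8}$$

so (B.3) implies (B.5).

For (B.6), note from (B.7) that

$$|\widetilde\phi_{k,j-1}-x_i|_i\le C\varrho^{j-1-i}a+Ch(a+\bar\sigma).$$

Replacing each $\widetilde\phi_{k,j-1}$ by $x_i$ in (B.8) therefore changes its conditional mean by at most $C\mu a+Ch^2(a+\bar\sigma)$, where $\mu=h/T$. After the replacement, (5) shows that the conditional mean is within $Ch\epsilon_Ta$ of $-hF(x_i)$. Finally, (6) and $\sum_kD_kb_k=0$ give

$$\mathbb E_i\Delta_o=\mu\sum_{j,k}q_k(\mathbb E_i\Gamma_{k,j}-\Pi_k)b_k,$$

whose norm is at most $Ch\epsilon_Tb$. $\square$

We record three consequences. Put $e=h(\zeta a^2+\xi)$, so that $|\Delta|_i^2\le Ce$ by (B.4).

First, let $Y$ be symmetric. Expand $(x_i+\Delta)^{\mathsf T}Y(x_i+\Delta)$ and use (B.6), together with $2a\bar\sigma\le a^2+\bar\sigma^2$ and $2ab\le a^2+b^2$. This gives

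$$\big|\mathbb E_i\,x_{i+T}^{\mathsf T}Yx_{i+T}-x_i^{\mathsf T}Yx_i+2h\,x_i^{\mathsf T}YF(x_i)\big|\le C\|Y\|e. \tag{B.9}$$

Second, for all large $T$, (B.4) gives

$$\mathbb E_i\|y_{i+T}\|^2\le\tfrac12\|y_i\|^2+Ce,\qquad\mathbb E_i\|y_{i+T}\|^4\le\tfrac12\|y_i\|^4+Ce^2. \tag{B.10}$$

Third, suppose that $\epsilon_Tb=0$ and $\mathbb E\|\widetilde w_i\|^2\le K\mu$. Then $X_i=\mathbb E\,x_ix_i^{\mathsf T}$ satisfies

$$\begin{gathered}
X_{i+T}=X_i-h\,\mathbb E\big[F(x_i)x_i^{\mathsf T}+x_iF(x_i)^{\mathsf T}\big]+\mathbb E\,\Delta_o\Delta_o^{\mathsf T}+\mathcal E_i,\\
\|\mathcal E_i\|\le\mu h\big(CK(\epsilon_T+1/T)+C'\sqrt\mu\big),
\end{gathered} \tag{B.11}$$

where $C'$ may depend on $K$, $T$ and $\bar\sigma$. To verify this, expand $(x_i+\Delta)(x_i+\Delta)^{\mathsf T}$. By (B.6), the cross terms contribute an error of at most $Ch(\zeta K\mu+h\bar\sigma\sqrt{K\mu})$. By (B.4), (B.5) and the Cauchy–Schwarz inequality, replacing $\Delta\Delta^{\mathsf T}$ by $\Delta_o\Delta_o^{\mathsf T}$ costs at most

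$$Ch^2\big(\sqrt{K\mu}+h\bar\sigma\big)\big(\sqrt{K\mu}+\bar\sigma\big).$$

Since $h^2=\mu hT$, both errors have the stated form.

### 2) Proof of part (a)

Let $U_i=\|x_i\|_S^2$ and $V_i=U_i^2+\|y_i\|^4$. Then $V_i$ lies between two positive constant multiples of $a^4$. By (12), $x^{\mathsf T}SF(x)\ge\lambda_\star\|x\|_S^2$. Hence (B.9) gives

$$0\le\mathbb E_iU_{i+T}\le(1-2h\lambda_\star)U_i+Ce.$$

The conditional variance of $U_{i+T}$ is at most

$$\mathbb E_i(U_{i+T}-U_i)^2\le C\big(a^2|\Delta|_i^2+|\Delta|_i^4\big)\le C(a^2e+e^2).$$

Add the squared mean and the variance, and use (B.10). For large $T$ and small $h$,

$$\mathbb E_iV_{i+T}\le(1-2h\lambda_\star)^2V_i+C(a^2e+e^2).$$

For any $\varepsilon\in(0,1)$ we have $a^2\xi\le\varepsilon a^4+\xi^2/\varepsilon$. Therefore

$$\mathbb E_iV_{i+T}\le\big(1-4h\lambda_\star+Ch(\zeta+\varepsilon)\big)V_i+Ch\,\xi^2/\varepsilon.$$

Choose $\varepsilon$, $T_o$ and $h_o$ so that $C(\zeta+\varepsilon)\le4(\lambda_\star-\lambda)$ whenever $T\ge T_o$ and $h\le h_o$. Iteration gives

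$$\mathbb EV_{nT}\le e^{-4\lambda hn}V_0+C\xi^2.$$

This is (14) at multiples of $T$. Bound (B.3) extends it to all times, because $h^4\bar\sigma^4\le\xi^2$.

### 3) Proof of parts (b) and (c)

Here $b=0$, $\bar\sigma=\sigma$, and $F(x)=Bx$ with $B=\sum_kD_kH_k^\star$. For all but finitely many $\lambda'>\lambda_\star$, no two eigenvalues of $B-\lambda'I$ sum to zero. For such $\lambda'$ there is a symmetric matrix $Y$ with

$$(B-\lambda'I)^{\mathsf T}Y+Y(B-\lambda'I)=-I.$$

Since $Bv=\lambda_\star v$, we have $v^{\mathsf T}Yv=1/(2(\lambda'-\lambda_\star))>0$. Now put $V_i=x_i^{\mathsf T}Yx_i-\|y_i\|^2$. Then $V_0>0$ and $V_i\le C\|\widetilde w_i\|^2$, where constants may now depend on $Y$. By (B.9) and (B.10),

$$\mathbb E_iV_{i+T}-(1-2h\lambda')V_i\ge h\|x_i\|^2+\big(\tfrac12-2h\lambda'\big)\|y_i\|^2-Ch\zeta a^2-Ch^2\sigma^2.$$

Fix $T$ large and then take $\mu$ small. The first two terms on the right dominate the third, so

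$$\mathbb EV_{i+T}\ge(1-2h\lambda')\,\mathbb EV_i-Ch^2\sigma^2. \tag{B.12}$$

For (b), choose $\lambda'\in(\lambda_\star,\lambda)$. Then $\mathbb EV_{nT}\ge(1-2h\lambda')^nV_0$, and $(1-2h\lambda')e^{2h\lambda}>1$ for small $h$.

For (c), we have $\lambda_\star<0$, and we choose $\lambda'\in(\lambda_\star,0)$. The sequence $\mathbb EV_{nT}-Ch\sigma^2/(2|\lambda'|)$ is positive at $n=0$ for small $\mu$. By (B.12), it grows at each step by a factor of at least $1+2h|\lambda'|$.

### 4) Proof of part (d)

Now $\lambda_\star=0$, so there is a unit vector $u$ with $u^{\mathsf T}B=0$. The number $c_o=\sum_k\|D_ku\|^2$ is positive because $Du\ne0$. By (6), Jensen's inequality and (5),

$$\mathbb E(u^{\mathsf T}\Delta_o)^2=\mu^2\sum_{j,k}q_k^2\,\mathbb E\|\Gamma_{k,j}u\|^2\ge\mu h\,(c_o-C\epsilon_T).$$

Suppose the claim fails. Then there is a $K$ such that, along a sequence $\mu\to0$, we have $\mathbb E\|\widetilde w_i\|^2\le K\mu$ for all large $i$. Choose $T$ large and then $\mu$ small in this sequence. Since $u^{\mathsf T}F(x)=0$, relation (B.11) gives

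$$u^{\mathsf T}X_{i+T}u\ge u^{\mathsf T}X_iu+\mu hc_o/2$$

for all large $i$. This contradicts the boundedness of $X_i$. $\square$

## Appendix C: Proof of Theorem 2

### 1) Steady-state covariance

Applying (12) to quadratic risks with Hessians $H_k$ gives

$$SB+B^{\mathsf T}S\ge2\lambda_\star S. \tag{C.1}$$

Thus the eigenvalues of $B$ have positive real parts, and (16) has the unique solution

$$\Sigma=\int_0^\infty e^{-Bt}Re^{-B^{\mathsf T}t}\,dt\ge0.$$

In both cases of the theorem, $\epsilon_Tb=0$ for every $T$. Theorem 1(a) with $T=T_o$ supplies a constant $K$ such that, for small $\mu$ and large $i$,

$$\mathbb E\|\widetilde w_i\|^2\le K\mu,\qquad\mathbb E\|\widetilde w_i\|^4\le K^2\mu^2. \tag{C.2}$$

Now fix an arbitrary $T$. The constant $K$ does not depend on it. Below, $o(1)$ denotes a term that vanishes when first $i\to\infty$ and then $\mu\to0$. We evaluate the two expectations in (B.11).

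The map $F$ is Lipschitz, vanishes at $0$, and has derivative $B$ there. Hence, for every $\varepsilon>0$, there is a $C_\varepsilon$ with $\|F(x)-Bx\|\le\varepsilon\|x\|+C_\varepsilon\|x\|^3$ for all $x$. By (C.2),

$$\mathbb E\,F(x_i)x_i^{\mathsf T}=BX_i+\mu\,o(1).$$

The vectors $\sum_kq_k\Gamma_{k,j}(b_k+s_{k,j})$ are martingale differences in $j$. For $b=0$ this follows from (6), and for white masks it also uses $\sum_kD_kb_k=0$. Write $R_{k,j}=\mathbb E[s_{k,j}s_{k,j}^{\mathsf T}|\mathcal G_j]$. By (6), the covariance of the $j$-th difference is

$$\mathrm{Cov}\Big(\sum_kq_k\Gamma_{k,1}b_k\Big)+\sum_kq_k^2\,\mathbb E\big[\Gamma_{k,j}R_{k,j}\Gamma_{k,j}\big].$$

Use (8) near $w^\star$ and the moment bound in (6) elsewhere. This gives

$$\|R_{k,j}-G_k\|\le\eta_j+\varepsilon+C_\varepsilon\|\widetilde w_{j-1}\|^2,$$

so that $\mathbb E\|R_{k,j}-G_k\|=o(1)$. Since $\Gamma_{k,j}G_k\Gamma_{k,j}=(r_{k,j}r_{k,j}^{\mathsf T})\circ G_k$, condition (7) yields

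$$\big\|\mathbb E\,\Delta_o\Delta_o^{\mathsf T}-\mu hR\big\|\le\mu h\big(C\epsilon'_T+o(1)\big).$$

Here and below, $C$ may depend on the risks and the noise, but not on $i$, $T$ or $\mu$.

Put $Z_i=S^{1/2}(X_i-\mu\Sigma)S^{1/2}$ and $\widehat B=S^{1/2}BS^{-1/2}$. Combining these estimates with (B.11) and (16), we obtain

$$\begin{gathered}
Z_{i+T}=Z_i-h\big(\widehat BZ_i+Z_i\widehat B^{\mathsf T}\big)+\mathcal E_i',\\
\|\mathcal E_i'\|_F\le\mu h\big(C(\epsilon_T+\epsilon'_T+1/T)+o(1)\big),
\end{gathered}$$

where $\|\cdot\|_F$ is the Frobenius norm. By (C.1), $\widehat B+\widehat B^{\mathsf T}\ge2\lambda_\star I$. Consequently, for small $h$,

$$\big\|Z-h(\widehat BZ+Z\widehat B^{\mathsf T})\big\|_F^2\le(1-4h\lambda_\star+Ch^2)\|Z\|_F^2\le(1-h\lambda_\star)^2\|Z\|_F^2.$$

It follows that

$$\limsup_{\mu\to0}\limsup_{i\to\infty}\mu^{-1}\|Z_i\|_F\le C(\epsilon_T+\epsilon'_T+1/T).$$

The left side does not depend on $T$, so it is zero.

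With one fixed large $T$, bounds (B.4) and (C.2) give $\limsup_i\mathbb E\|y_i\|^2=O(\mu^2)$. Since $\widetilde w_i=\mathbf 1\otimes x_i+y_i$, this proves (17) and the MSD formula.

If $b=0$, then $\nabla\bar J(w^\star)=0$. Taylor's theorem and (1) give

$$\big|\bar J(w^\star-x)-\bar J(w^\star)-\tfrac12x^{\mathsf T}\bar Hx\big|\le\varepsilon\|x\|^2+C_\varepsilon\|x\|^4.$$

The ER formula follows from (17) and (C.2).

By (16), $\mathrm{Tr}(D^{-1}R)=2\,\mathrm{Tr}(D^{-1}B\Sigma)$. By (A.3),

$$\|D^{-1}B-cI\|=\Big\|\sum_kW_k(H_k-cI)\Big\|\le c\theta\gamma.$$

As $\Sigma\ge0$, these two facts imply (19).

### 2) Convergence rate

Pass to the coordinates $(x,y)$, with $y$ expressed in a basis of $\ker(p^{\mathsf T}\otimes I)$. Then $\mathcal B_i$ becomes $\mathrm{diag}\{I_M,Q_o\}-\mu\mathcal D_i$. Here $\rho(Q_o)<1$, and $\mathcal D_i$ is a bounded random matrix, independent of $\mu$, whose leading block $\sum_kq_k\Gamma_{k,i}H_k$ has mean $B$.

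Therefore $\mathbb E[\mathcal B_i\otimes\mathcal B_i]$ is similar to a $2\times2$ block matrix, polynomial in $\mu$, with blocks

$$F_{11}=I-\mu\mathcal L+O(\mu^2),\qquad F_{12},F_{21}=O(\mu),\qquad F_{22}=F_o+O(\mu),$$

where $\mathcal L=B\otimes I+I\otimes B$ and $\rho(F_o)<1$. Since $F_o-I$ is invertible, the implicit function theorem provides a solution $Z=O(\mu)$ of

$$F_{21}+F_{22}Z-ZF_{11}-ZF_{12}Z=0.$$

Conjugation by $\begin{bmatrix}I&0\\Z&I\end{bmatrix}$ makes the matrix block triangular, with diagonal blocks

$$F_{11}+F_{12}Z=I-\mu\big(\mathcal L+O(\mu)\big),\qquad F_{22}-ZF_{12}=F_o+O(\mu).$$

The spectral radius of the second block stays below a constant smaller than one.

The eigenvalues of $\mathcal L$ are the sums $\lambda_m(B)+\lambda_{m'}(B)$, and its Jordan blocks have size at most $2d-1$. Its resolvent at small distance $t$ from the spectrum thus has norm $O(t^{-(2d-1)})$. Hence the eigenvalues of $\mathcal L+O(\mu)$ lie within $O(\mu^{1/(2d-1)})$ of those of $\mathcal L$. By continuity, every eigenvalue of $\mathcal L$ is approached. Finally, $|1-\mu z|=1-\mu\,\mathrm{Re}\,z+O(\mu^2)$ for bounded complex $z$, which gives (20). $\square$

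## Appendix D: Proof of Theorem 3

Let $\omega$ be a probability vector with $\omega_k>0$ whenever $W_k\ne0$. The Cauchy–Schwarz inequality gives $(\sum_k\|W_kx\|)^2\le\sum_k\|W_kx\|^2/\omega_k$, where terms with $W_k=0$ are omitted. Hence

$$\gamma^2\le\max_m\sum_k\frac{W_k(m)^2}{\omega_k}. \tag{D.1}$$

*Upper bound.* Let $D_k=d_oz_k\Lambda_k$, and put $\bar z_m=\sum_{k:\,m\in\mathcal C_k}z_k\ge1$. Then $W_k(m)=z_k/\bar z_m$ for $m\in\mathcal C_k$, and $W_k(m)=0$ otherwise. With $\omega_k=z_k/\chi$, the sum in (D.1) equals $\chi/\bar z_m$. Thus $\gamma\le\sqrt\chi$.

Suppose $\theta\sqrt\chi<1$. The zero $w^\star$ of $\Phi$ depends only on the functions $\Lambda_k\nabla J_k$, so it is an estimator. By (13) at $w=w^o$, its error is at most the value in (22). By (14) with $T=\lceil\mu^{-1/2}\rceil$, the steady-state mean-square distance from $w_{k,i}$ to $w^\star$ vanishes as $\mu\to0$. This proves the claim about diffusion.

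*Lower bound.* By linear programming duality, there are numbers $t_m\ge0$ with $\sum_mt_m=\chi$ and $\sum_{m\in\mathcal C_k}t_m\le1$ for all $k$. The unit vector $v$ with entries $\sqrt{t_m/\chi}$ satisfies $\|\Lambda_kv\|\le\chi^{-1/2}$. For any masks supported on the sets $\mathcal C_k$,

$$1=\sum_k(\Lambda_kv)^{\mathsf T}W_kv\le\chi^{-1/2}\gamma,$$

so $\gamma\ge\sqrt\chi$.

Let $\vartheta=\min(1,\theta\sqrt\chi)$. The vectors $u_k=(\vartheta/\theta)\Lambda_kv$ have norm at most one. By (A.2), there are matrices $H_k$ with spectra in $[\nu,\delta]$ and $H_kv=c(v-\vartheta\Lambda_kv)$. For $s\in\mathbb R$, define

$$J_k^{(s)}(w)=\tfrac12(w-sv)^{\mathsf T}H_k(w-sv)+s\,w^{\mathsf T}\Lambda_kH_kv.$$

The observed functions $\Lambda_k\nabla J_k^{(s)}(w)=\Lambda_kH_kw$ do not depend on $s$. Moreover,

$$\|\nabla J_k^{(s)}(sv)\|=|s|\,c(1-\vartheta)\|\Lambda_kv\|\le|s|\,c(1-\vartheta)/\sqrt\chi.$$

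These risks, with target $sv$, therefore form an instance whenever $|s|\,c(1-\vartheta)\le\sqrt\chi\,b_o$. Any estimator has the same law for $s$ and for $-s$, and

$$\tfrac12\mathbb E\|\widehat w-sv\|^2+\tfrac12\mathbb E\|\widehat w+sv\|^2\ge s^2.$$

If $\vartheta<1$, the largest admissible $s$ is the value in (22). If $\vartheta=1$, every $s$ is admissible, even when $b_o=0$. $\square$

## Appendix E: Proof of Corollaries 1 and 2

*Corollary 1.* Condition (4) holds for all $\kappa$ exactly when $\gamma=1$. The matrix $[q_k\pi_k(m)]$ has rank one exactly when $W_k=\omega_kI$ for some probability vector $\omega$, and then $\gamma=1$.

Conversely, if $\gamma=1$, the triangle inequality for $\mathbf 1=\sum_kW_k\mathbf 1$ is an equality. Each $W_k\mathbf 1$ is then a multiple of $\mathbf 1$, so each $W_k$ is a multiple of $I$.

In this case $B=D\sum_k\omega_kH_k$ is similar to the symmetric matrix $D^{1/2}(\sum_k\omega_kH_k)D^{1/2}$. Hence $d=1$ in (20).

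*Corollary 2(a).* Taking $\omega_k=1/N$ in (D.1) gives $\gamma^2\le N$. Also,

$$\sum_k\|W_kx\|\le\sum_{k,m}W_k(m)|x_m|=\sum_m|x_m|\le\sqrt M\,\|x\|.$$

For equality, let $n$ agents divide the coordinates into $n$ disjoint nonempty blocks, and let the other agents make no updates. A vector of norm $n^{-1/2}$ on each block gives the value $\sqrt n$ in (10).

*Corollary 2(b).* Discard the agents with $D_k=0$. Let $\underline\pi_k=\min_m\pi_k(m)>0$, and take $\omega_k$ proportional to $q_k\underline\pi_k$. Fix $m$, and put $t_k=\pi_k(m)/\underline\pi_k\in[1,L]$ and $\bar t=\sum_k\omega_kt_k$. Then $W_k(m)=\omega_kt_k/\bar t$. As in the proof of the Kantorovich inequality, the bound $t_k^2\le(L+1)t_k-L$ gives

$$\sum_k\frac{W_k(m)^2}{\omega_k}\le\frac{(L+1)\bar t-L}{\bar t^{\,2}}\le\frac{(L+1)^2}{4L}.$$

Thus $\gamma\le(L+1)/(2\sqrt L)$. The inequality $\theta(L+1)<2\sqrt L$ is equivalent to $\kappa(\sqrt L-1)^2<(\sqrt L+1)^2$, and hence to (23).

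For rational $L$, choose $M=N$ so that $M/(L+1)$ is an integer, and take equal $q_k$. Let the rows of $[\pi_k(m)]$ be the cyclic shifts of a row with $M/(L+1)$ entries equal to $1$ and the rest equal to $1/L$. At $x=\mathbf 1/\sqrt M$, the sum in (10) is the ratio of the quadratic mean of this row to its arithmetic mean. That ratio is $(L+1)/(2\sqrt L)$, so the bound on $\gamma$ is attained. $\square$
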